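# Sharp Time-Uniform Bernstein-Type Inequalities for Widely Dependent Sequences and an Application to Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Shen's Bernstein-type inequality from one partial sum to the whole path. For centered, widely upper orthant dependent variables that are bounded above, the maximal partial sum satisfies the same bound up to an absolute factor. We also bound the probability of crossing a curved boundary. Under monotonicity conditions on the boundary and the dominating coefficients, this bound is attained up to an absolute factor when the Bernstein exponent at time $n$ is at most $n^\gamma$, $\gamma<1/3$, and the starting time is large. In the same range we obtain an exact series test for upper functions. It differs from the Kolmogorov–Erdős test even under negative orthant dependence. For products of nonnegative, mean one, widely upper orthant dependent variables, we prove Ville's inequality at level $t$ with the dominating coefficient and a factor of order $\sqrt{1+\log t}$, which is necessary. An application to nearest neighbor regression is given.

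## 1. Introduction

Consider random variables $X_1,X_2,\ldots$ with partial sums $S_n=X_1+\cdots+X_n$. Bernstein's inequality controls $S_n$ at a time chosen in advance. Strong limit theorems and sequential procedures need control at many times together. Under independence this comes from martingale theory, which is not available under wide dependence. Our aim is to determine what uniformity in time costs in that setting.

### 1.1. Brief Review

Suppose that the $X_i$ are centered and widely upper orthant dependent with coefficients $g_U(n)$ (Definition 1), that $|X_i|\le b$, and that $B_n^2=\sum_{i\le n}EX_i^2$. Shen [1, Theorem 4] proved that

$$P(S_n\ge x)\le g_U(n)\exp\Big\{-\frac{x^2}{2B_n^2+2bx/3}\Big\},\qquad x>0,\tag{1}$$

and applied this to fixed design regression. Further inequalities and statistical applications were given by Wang et al. [2], Li et al. [3] and He [4]. For bounded coefficients, Zhang [5] obtained exponential inequalities at a fixed time and a law of the iterated logarithm. Chi et al. [6] studied negatively dependent e-values, that is, nonnegative variables of mean at most one.

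General methods for passing from sums to maximal sums are due to Stout [7], Móricz et al. [8], and Kevei and Mason [9]. The last is the closest earlier result we know. It turns a bound $A\exp\{-ax^2/(n+bx)\}$, valid for all blocks of $n$ consecutive terms, into a maximal inequality with any $a'<a$ in place of $a$. The resulting loss is exponential in the size of the deviation. Shao [10] proved maximal inequalities under the stronger assumption of negative association. For the martingale theory of time-uniform bounds, see Howard et al. [11].

We prove the following results.

* For centered, widely upper orthant dependent variables bounded above by $b$, inequality (1) holds for $\max_{k\le n}S_k$ with the same exponent and an absolute factor. Our main result, Theorem 5, also gives a bound on time windows that contains (1), and a bound for curved boundaries.
* The boundary bound is optimal up to an absolute factor for exponents at most $n^\gamma$, $\gamma<1/3$, under the regularity assumptions of Theorem 7.
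* For products of nonnegative mean one variables with a constant dominating coefficient $g$, the worst-case probability of reaching $t\ge1$ has order $\min\{1,g\sqrt{1+\log t}/t\}$ (Theorem 6 and Corollary 8). Under independence, Ville's inequality gives $1/t$.
* Under the growth and monotonicity assumptions of Corollary 9, $\phi(n)\sqrt n$ is an upper function for all centered, uniformly bounded sequences with variances at most one and coefficients $g(n)$ if and only if

$$\sum_n\frac{g(n)\,\phi(n)^2}{n}\,e^{-\phi(n)^2/2}<\infty.\tag{2}$$

For independent signs, the Kolmogorov–Erdős test [12] has $\phi(n)$ in place of $g(n)\phi(n)^2$.

The proof of Lemma 3 adapts Ossiander's chaining with truncation [13]. Measuring the length of a product by Hellinger distances goes back to Kakutani [14], and the blocking in Theorem 5(iii) is the classical one from [12]. We do not optimize absolute constants.

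### 1.2. Concepts of Wide Dependence

The following notions are due to Wang et al. [15].

**Definition 1.** The sequence $\{X_n\}$ is *widely upper orthant dependent* (WUOD) with coefficients $g_U(n)$ if, for all $n$ and all real $x_1,\ldots,x_n$,

$$P(X_1>x_1,\ldots,X_n>x_n)\le g_U(n)\prod_{i=1}^nP(X_i>x_i).$$

It is *widely lower orthant dependent* (WLOD) if the same holds for the events $\{X_i\le x_i\}$, with coefficients $g_L(n)$. It is *widely orthant dependent* (WOD) if both hold, and we then put $g=\max(g_U,g_L)$. The case $g\equiv1$ is *negative orthant dependence* (NOD).

The smallest admissible coefficients are nondecreasing and at least one. We assume these two properties throughout.

**Proposition 2** ([15]). *Nondecreasing transformations of the individual variables preserve each of these properties and its coefficients. If $\{X_n\}$ is WLOD, then $\{-X_n\}$ is WUOD with the same coefficients. If $\{X_n\}$ is WUOD and the $f_i$ are nonnegative and nondecreasing, then*

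$$E\prod_{i=1}^nf_i(X_i)\le g_U(n)\prod_{i=1}^nEf_i(X_i).$$

Section 2 contains the inequalities, Section 3 their optimality and the series test, and Section 4 the application. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Empty products equal one, and $x\wedge y=\min(x,y)$.

## 2. Time-Uniform Bernstein-Type Inequalities for Widely Dependent Random Variables

We first bound a maximum of products by a positive combination of products to which Proposition 2 applies.

**Lemma 3.** *Let $Z_1,\ldots,Z_n$ be nonnegative, integrable and WUOD, and let $0\le p\le n$. Suppose that $EZ_i\le1+h_i$ and $E(\sqrt{Z_i}-1)^2\le h_i$ for $p<i\le n$. With $H=\sum_{p<i\le n}h_i$,*

$$E\max_{p\le k\le n}\prod_{i\le k}Z_i\le g_U(n)\,e^{C(\sqrt H+H)}\prod_{i\le p}EZ_i.$$

*Proof.* The case $H=0$ is Proposition 2. Let $H>0$, and put $\delta=1\wedge\sqrt H$ and $a_j=\delta2^{-j/2}/4$ for $j\ge0$. Then $\sum_ja_j<1$. For $i>p$ put

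$$\xi_i=\max(\log Z_i,-1),\qquad w_i=e^{(\xi_i-a_0)^+}.$$

We have $\xi_i\le Z_i-1$, $\xi_i^2\le C(\sqrt{Z_i}-1)^2$, and $w_i-1\le(Z_i-1)I(Z_i>e^{a_0})\le C(\sqrt{Z_i}-1)^2/\delta$. Hence

$$E\xi_i\le h_i,\qquad E\xi_i^2\le Ch_i,\qquad Ew_i\le1+Ch_i/\delta.\tag{3}$$

Give the index $i$ mass $h_i$, and let $(p,n]$ be the interval of level $0$. Split each nonempty interval $J$ of level $j$ into consecutive parts $J^-,\{i^*\},J^+$, where $J^-$ and $J^+$ each have at most half the mass of $J$. The parts $J^\pm$ have level $j+1$. With $\eta_{ij}=\xi_i\wedge a_j-\xi_i\wedge a_{j+1}\ge0$, define

$$T_J^-=\sum_{i\in J^-}\eta_{ij},\qquad T_J^+=\sum_{i\in J\setminus J^+}\xi_i\wedge a_j+\sum_{i\in J^+}\eta_{ij}.$$

Choosing the sign $+$ if $i^*\le k$ and $-$ otherwise, we get

$$\sum_{i\in J,\,i\le k}\xi_i\wedge a_j\le T_J^\pm+\sum_{i\in J^\pm,\,i\le k}\xi_i\wedge a_{j+1}.$$

Let $\mathcal T_j$ consist of $0$ and all $T_J^\pm$ with $J$ of level $j$, so that $|\mathcal T_j|\le2^{j+2}$. Put $W=\prod_{p<i\le n}w_i$. Iterating the last inequality gives, for each $k$, elements $T_j\in\mathcal T_j$, eventually zero, such that

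$$\prod_{p<i\le k}Z_i\le W\exp\Big(\sum_jT_j\Big).\tag{4}$$

Each $T\in\mathcal T_j$ is a sum, over an interval of mass at most $H2^{-j}$, of nondecreasing functions $\tau_i$ of $Z_i$ with $\tau_i\le a_j$ and $|\tau_i|\le|\xi_i|$. Moreover $E\tau_i\le Ch_i/a_j$, by (3) and $\eta_{ij}\le\xi_i^2/a_{j+1}$. Since $e^x\le1+x+x^2$ for $x\le1$,

$$E(w_ie^{\tau_i/a_j})\le Ee^{\tau_i/a_j}+eE(w_i-1)\le1+Ch_i/a_j^2.$$

Write $\Pi=\prod_{i\le p}Z_i$ and $A=g_U(n)\prod_{i\le p}EZ_i$. By (3) and Proposition 2,

$$E(\Pi W)\le Ae^{CH/\delta},\qquad\sum_{T\in\mathcal T_j}E(\Pi We^{T/a_j})\le Ae^{\kappa_j},$$

where $\kappa_j=j+2+CH/\delta^2$. By convexity,

$$\exp\Big(\sum_j(T_j-a_j\kappa_j)\Big)\le1-\sum_ja_j+\sum_ja_je^{-\kappa_j}\sum_{T\in\mathcal T_j}e^{T/a_j}.$$

The right side does not depend on $k$. By (4), the expectation in the lemma is therefore at most $A\exp(\sum_ja_j\kappa_j+CH/\delta)$. The exponent is at most $C(\delta+H/\delta)\le C(\sqrt H+H)$. □

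**Theorem 4.** *Let $\{X_n\}$ be centered and WUOD. Let $\lambda>0$ satisfy $Ee^{\lambda X_i}<\infty$ for $i\le n$. Then*

$$E\max_{k\le n}e^{\lambda S_k}\le Cg_U(n)\prod_{i=1}^nEe^{\lambda X_i}.$$

*Proof.* Put $\psi_i=\log Ee^{\lambda X_i}\ge0$, $\Psi_k=\sum_{i\le k}\psi_i$ and $Z_i=e^{\lambda X_i-\psi_i}$. Then $EZ_i=1$, and Jensen's inequality gives

$$E(\sqrt{Z_i}-1)^2\le2-2e^{-\psi_i/2}\le\psi_i.\tag{5}$$

For $r=0,1,\ldots$, apply Lemma 3 to the interval $\{k\le n:r\le\Psi_n-\Psi_k<r+1\}$, if it is nonempty. The maximum of $e^{\lambda S_k}$ over this interval has expectation at most $Cg_U(n)e^{\Psi_n-r}$. Now sum over $r$. □

Thus every Chernoff bound for centered independent summands holds in maximal form under WUOD, with the factor $Cg_U(n)$. We now state the main result.

**Theorem 5.** *Let $\{X_n\}$ be WUOD with $EX_i=0$, $EX_i^2\le\sigma_i^2$ and $X_i\le b$, where $b>0$. Put*

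$$B_k^2=\sum_{i\le k}\sigma_i^2,\qquad q(v,u)=\sqrt{2vu}+bu/3.$$

*Let $1\le m\le n$ and $B_m>0$.*

(i) *For $x>0$,*

$$P\Big(\max_{k\le n}S_k\ge x\Big)\le Cg_U(n)\exp\Big\{-\frac{x^2}{2B_n^2+2bx/3}\Big\}.$$

(ii) *For $u>0$ and $\Delta=(1+u)\log(B_n^2/B_m^2)$,*

$$P\big(S_k\ge q(B_k^2,u)\text{ for some }m\le k\le n\big)\le g_U(n)e^{-u}\big(1+C\sqrt\Delta+C\Delta\big).$$

(iii) *Let $u:[B_m^2,\infty)\to[1,\infty)$ be nondecreasing, with $u(v)/v^2$ nonincreasing. Put $G(v)=\max\{g_U(k):k\le n,\ B_k^2\le v\}$. Then*

$$\begin{aligned}&P\big(S_k\ge q(B_k^2,u(B_k^2))\text{ for some }m\le k\le n\big)\\&\qquad\le C\Big(g_U(n)e^{-u(B_n^2)}+\int_{B_m^2}^{B_n^2}G(v)u(v)e^{-u(v)}\frac{dv}v\Big).\end{aligned}\tag{6}$$

*If $B_k\to\infty$, then (6) also holds for $n=\infty$, with the first term omitted.*

For $u=x^2/(2B_n^2+2bx/3)$ we have $q(B_n^2,u)\le x$. So (ii) with $m=n$ contains (1), including its constant. For WOD variables with $|X_i|\le b$, two-sided bounds follow by also applying the theorem to $-X_i$.

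*Proof.* We keep the notation of the preceding proof. The classical Bernstein estimate [16, Sections 2.7–2.8] is

$$\psi_i\le\sigma_i^2\chi(\lambda),\qquad\chi(\lambda)=\frac{\lambda^2}{2(1-b\lambda/3)},\qquad0<\lambda<3/b.$$

Part (i) follows from Theorem 4 and Markov's inequality with $\lambda=x/(B_n^2+bx/3)$.

For (ii), first let $\Delta\le1$. Put $v=B_m^2$, $z=\sqrt{2u/v}$ and $\lambda=z/(1+bz/3)$. Direct calculation gives

$$v\chi(\lambda)\le u,\qquad\lambda q(v,u)-v\chi(\lambda)=u.$$

Also $(B_n^2-v)\chi(\lambda)\le u(e^{\Delta/(1+u)}-1)\le2\Delta$. Hence a crossing at time $k$ implies $\prod_{i\le k}Z_i\ge e^{u-2\Delta}$. By (5), Lemma 3 applies with $p=m$ and $H\le2\Delta$. The probability is thus at most

$$g_U(n)e^{-u}e^{C\sqrt\Delta}\le g_U(n)e^{-u}(1+C\sqrt\Delta).$$

If $\Delta>1$, group the indices by the integer part of $(1+u)\log(B_k^2/B_m^2)$. There are at most $2\Delta$ groups, and the case just proved applies to each.

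For (iii), put $v_0=B_m^2$ and $v_{j+1}=v_j(1+1/u(v_j))$. Then $u(v_{j+1})\le u(v_j)+3$, and so $v_j\to\infty$. Consider a nonempty group $\{k\in[m,n]:v_j\le B_k^2<v_{j+1}\}$, with last index $k_j$. By (ii), a crossing in this group has probability at most $Cg_U(k_j)e^{-u(v_j)}$. On the other hand,

$$\int_{v_{j+1}}^{v_{j+2}}G(v)u(v)e^{-u(v)}\frac{dv}v\ge g_U(k_j)e^{-u(v_j)-6}\log2.$$

This accounts for all groups with $v_{j+2}\le B_n^2$, and for all groups when $n=\infty$. For finite $n$ at most two groups remain, and they satisfy $u(v_j)\ge u(B_n^2)-6$. □

The next result needs no moment beyond the first. For $Y_i=e^{\lambda X_i}/Ee^{\lambda X_i}$, it bounds the probability that $\lambda S_k-\Psi_k$ reaches a given level.

**Theorem 6.** *Let $\{Y_n\}$ be nonnegative and WUOD with $EY_i=1$, and put $M_k=Y_1\cdots Y_k$. For $t\ge1$,*

$$P\Big(\max_{k\le n}M_k\ge t\Big)\le Cg_U(n)\frac{\sqrt{1+\log t}}t.$$

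*Proof.* Put $b_{-1}=0$ and $b_j=e^{(j+3)/2}$ for $j\ge0$. For $y>0$ and $|s|\le1/4$ define

$$\pi_j(y)=\frac{\sqrt y\wedge b_j-\sqrt y\wedge b_{j-1}}{\sqrt y},\qquad f_{j,s}(y)=y^{1+s}\pi_j(y),\qquad R_j(y)=\log y-j.$$

Expressions carrying a positive power of $y$ are set to zero at $y=0$. We have $\sum_j\pi_j=1$, and every $f_{j,s}$ is nondecreasing.

If $y\le e^3$, then $\pi_0(y)=1$. If $y>e^3$ and $\pi_j(y)>0$, then $R_j(y)>2$ and $\pi_j(y)\le e^{(3-R_j(y))/2}$. It follows that

$$y\sum_j\pi_jR_j\ge y(\log y\wedge2)\ge2y-2\sqrt y,\qquad y\sum_j\pi_jR_j^2e^{|R_j|/4}\le C(\sqrt y-1)^2.$$

Put $h_i=E(\sqrt{Y_i}-1)^2$ and $d_i=E[Y_i\sum_j\pi_j(Y_i)R_j(Y_i)]$. Then $h_i\le d_i<\infty$. By Taylor's formula, for an absolute constant $K\ge1$,

$$\sum_je^{-sj}Ef_{j,s}(Y_i)\le1+sd_i+Ks^2h_i\le e^{sd_i+Ks^2d_i}.$$

With $\alpha=s+Ks^2$, this gives

$$\sum_je^{-\alpha(j+d_i)}Ef_{j,s}(Y_i)\le1.\tag{7}$$

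For a word $\mathbf j=(j_1,\ldots,j_k)$ of length $k\le n$, let $T(\mathbf j)=\sum_{i\le k}(j_i+d_i)$. For an integer $r\ge0$, let $\mathcal P_r$ be the set of words with $T\in[r,r+1)$ that have no proper prefix with $T\ge r$. Thus $\mathcal P_0$ contains only the empty word. No word of $\mathcal P_r$ is a prefix of another. Regarding the terms of (7) as subprobabilities for independent letters, we obtain

$$\sum_{\mathbf j\in\mathcal P_r}\prod_iEf_{j_i,s}(Y_i)\le Ce^{\alpha r}.\tag{8}$$

For a word of length $p$, let $p'\le n$ be the largest index with $\sum_{p<i\le p'}d_i<1$. Every word with $T\in[r,r+1)$ consists of a word of $\mathcal P_r$, of some length $p$, followed by at most $p'-p$ zeros. Define

$$\Gamma_{r,s}=\sum_{\mathbf j\in\mathcal P_r}\ \prod_{i\le p}f_{j_i,s}(Y_i)\max_{p\le k\le p'}\prod_{p<i\le k}f_{0,s}(Y_i).$$

For $p<i\le p'$, (7) gives $Ef_{0,s}(Y_i)\le1+Cd_i$. Considering $y\le e^3$ and $y>e^3$ separately gives $E(\sqrt{f_{0,s}(Y_i)}-1)^2\le Ch_i\le Cd_i$. So Lemma 3 and (8) yield $E\Gamma_{r,s}\le Cg_U(n)e^{\alpha r}$.

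Let $L=\log t$ and $\theta=1/(4K\sqrt{1+L})$. Take $s_r=\theta$ for $r\le L$ and $s_r=-\theta$ for $r>L$. If $M_k\ge t$, then, summing over words of length $k$,

$$1\le\sum_r\Big(\frac{M_k}t\Big)^{1+s_r}\sum_{T(\mathbf j)\in[r,r+1)}\prod_{i\le k}\pi_{j_i}(Y_i)\le\sum_rt^{-1-s_r}\Gamma_{r,s_r}.$$

The last sum does not depend on $k$. The probability in the theorem is therefore at most

$$\frac{Cg_U(n)}t\sum_{r\ge0}e^{-\theta|r-L|+K\theta^2r}.$$

Since $K\theta^2r\le1+\theta|r-L|/4$, the series is at most $C/\theta$. □

## 3. Optimality of the Inequalities and a Series Test

Call $\{X_n\}$ a *sign sequence* if it takes values in $\{-1,1\}$ and its law is invariant under the simultaneous change of all signs. Theorem 5 applies to WUOD sign sequences with $b=\sigma_i=1$. We show that (6) can be reversed in this class.

**Theorem 7.** *Let $0<\gamma<1/3$. Let $g\ge1$ be nondecreasing, with $\log(eg(k))/\sqrt k$ eventually nonincreasing. There is $m_0=m_0(\gamma,g)$ with the following property. Suppose that $n\ge m\ge m_0$, and that $u:[m,\infty)\to[1,\infty)$ is nondecreasing, with $u(v)/v$ nonincreasing and $u(v)\le v^\gamma$. Then some WOD sign sequence with coefficients $g_U=g_L=g$ satisfies*

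$$\begin{aligned}&P\big(S_k\ge\sqrt{2ku(k)}+u(k)/3\text{ for some }m\le k\le n\big)\\&\qquad\ge c\min\Big\{1,\ g(n)e^{-u(n)}+\int_m^ng(\lfloor v\rfloor)u(v)e^{-u(v)}\frac{dv}v\Big\}.\end{aligned}\tag{9}$$

*Proof.* For the law of a sign sequence and a nonempty finite set $A$, put

$$F(A)=2^{|A|}P(X_i=1\text{ for all }i\in A).$$

The sequence is WOD with coefficients $g$ if and only if $F(A)\le g(\max A)$ for all $A$. We mix laws that cross the boundary at different times with one law that offsets their positive correlations. The number $m_0$ is enlarged as needed.

*Step 1: blocks.* Set $u(v)=u(m)$ for $v<m$. Working downward from $n$, construct integers $n_0<\cdots<n_N=n$ with

$$\ell_l:=n_l-n_{l-1}=2\lceil n_l/(16u_l)\rceil,\qquad u_l=u(n_l),$$

where $\lceil\cdot\rceil$ is the ceiling. Stop at the first value $n_0\le m/(4u(m))$. For $l\ge1$, the ratios $n_l/u_l$ are nondecreasing and at least $m^{1/3}/4$. Hence

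$$144\le\frac{n_l}{8u_l}\le\ell_l\le\frac{n_l}{4u_l},\qquad n_0\ge m^{2/3}/6.$$

Block $l$ is the interval $(n_{l-1},n_l]$. From now on, $j$ ranges over the indices with $n_j\ge m$. Let $W_j=\{l\le j:n_l>n_j/(4u_j)\}$, and let $D_j=(r_j,n_j]$ be the union of these blocks. Then

$$\frac{n_j}{6u_j}\le r_j\le\frac{n_j}{4u_j},\qquad|W_j|\le1+8u_j\log(4u_j).$$

If $i\in D_j$, then $u_j^{-2}\le48i\ell_j/n_j^2\le48i(1/n_{j-1}-1/n_j)$ and $n_{j-1}\ge3i/4$. Thus

$$\sum_{j:\,i\in D_j}u_j^{-2}\le64\qquad\text{for every }i.\tag{10}$$

Put $x_j=\sqrt{2n_ju_j}+u_j/3$ and $\mu_j=x_j/(n_j-r_j)$. We have $u_j\le n_j^\gamma$, and $\ell_l\ge n_j/(32u_j^2)$ for $l\in W_j$. Since $\gamma<1/3$, for large $m_0$,

$$\frac{2u_j}{n_j}\le\mu_j^2\le\frac{4u_j}{n_j},\quad\mu_ju_j\le\frac18,\quad\mu_j|W_j|\le1,\quad\mu_j\ell_l\ge2\ \ (l\in W_j).\tag{11}$$

*Step 2: laws that cross at time $n_j$.* Let $s_{jl}=2\lceil\mu_j\ell_l/2\rceil$ for $l\in W_j$, and $s_{jl}=0$ otherwise. Then $s_{jl}\le2\mu_j\ell_l$. Under the law $\nu_j^+$, the blocks are independent, and block $l$ is uniform among sign vectors with sum $s_{jl}$. Coordinates outside $(n_0,n]$ are independent fair signs. Then $S_{n_j}\ge S_{n_0}+x_j$, so

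$$\nu_j^+(S_{n_j}\ge x_j)\ge1/2.\tag{12}$$

Let $\nu_j$ be the average of $\nu_j^+$ and its reflection, and let $F_j$ be its function $F$.

Fix $A$, put $k=\max A$, and let $a_l$ be the number of points of $A$ in block $l$. A block of length $\ell$ and sum $s$ that contains $a$ points of $A$ contributes the factor

$$\Phi(\ell,s,a)=\prod_{r=0}^{a-1}\Big(1+\frac{s-r}{\ell-r}\Big)^+\le(1+s/\ell)^a.$$

Multiply these bounds, expand, and average over the reflection. The odd terms cancel. With $a=|A\cap D_j|$ we get

$$F_j(A)\le1+\binom a2(2\mu_j)^2e^{2\mu_ja}.\tag{13}$$

Next, $\Phi$ is nondecreasing in $s$. For $0\le s<\ell$, the inequality $(s-r)/(\ell-r)\le(s-r)/(\ell-s)$ gives

$$\Phi(\ell,s,a)\le\exp\Big\{\frac{s(s+1)}{2(\ell-s)}-\frac{(a-s)(a-s-1)}{2\ell}\Big\}.$$

Here $(a-s)(a-s-1)\ge0$, because $a-s$ is an integer. By (11),

$$\sum_l\frac{s_{jl}(s_{jl}+1)}{2(\ell_l-s_{jl})}\le\frac{\mu_j^2(n_j-r_j)/2+4\mu_j|W_j|}{1-2\mu_j}\le u_j+C,$$

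where we used $\mu_j^2(n_j-r_j)/2\le u_j(1+\mu_j)^2/(1-1/(4u_j))$. Consequently,

$$F_j(A)\le Ce^{u_j-Q_j},\qquad Q_j=\sum_{l=1}^N\frac{(a_l-s_{jl})(a_l-s_{jl}-1)}{2\ell_l}.\tag{14}$$

*Step 3: summing over crossing times.* Put

$$\Sigma=\sum_jg(n_j)e^{-u_j},\qquad w_j=\frac{g(n_j)e^{-u_j}}{\max(1,\Sigma)},\qquad w=\sum_jw_j=1\wedge\Sigma.$$

We claim that

$$\sum_jw_jF_j(A)\le Cg(k).\tag{15}$$

By (13), the indices with $\mu_j|A\cap D_j|\le2$ contribute at most $C$. We divide the remaining indices into three classes.

(a) *Indices with $n_j>k$.* Here $k\in D_j$, so $y=k/n_j\ge1/(6u_j)$. Let $k$ lie in block $l_0$. The later blocks contain no point of $A$, so $Q_j\ge\mu_j^2(n_j-n_{l_0})/2\ge u_j(1-y)-1/4$. With $L=\log(eg)$, the assumption on $g$ gives

$$\log(w_je^{u_j})\le u_j\wedge L(n_j)\le(1-\sqrt y)u_j+\sqrt yL(n_j)\le(1-\sqrt y)u_j+L(k).$$

Thus (14) yields $w_jF_j(A)\le Cg(k)e^{-u_j(\sqrt y-y)}$. If $y\le1/2$, the exponential is at most $e^{-c\sqrt{u_j}}$, and these terms have a bounded sum by (10). If $y>1/2$, then $\sqrt y-y\ge(1-y)/3$ and $n_j-k\ge(j-l_0)n_j/(16u_j)$. The exponential is then at most $e^{-(j-l_0)/48}$, which also has a bounded sum.

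For $n_j\le k$ we have $w_jF_j(A)\le Cg(k)e^{-Q_j}$, so it suffices to sum $e^{-Q_j}$. Let $V_j=\{l\le j:n_l\ge n_j/2\}\subset W_j$. Then $|V_j|\ge2u_j$. For $l\in V_j$ we have $\mu_j^2\ell_l\ge1/8$, and hence $s_{jl}\ge\sqrt{\ell_l}/3$. Call $l$ *heavy* if $a_l\ge\sqrt{\ell_l}/6$, and *light* otherwise. Each heavy $l>j$ contributes at least $1/144$ to $Q_j$, and each light $l\in V_j$ contributes at least $1/72$.

(b) *Indices with $n_j\le k$ for which $V_j$ contains a heavy block.* Let $h$ be the number of heavy blocks after $j$, and let $j-d$ be the last heavy block up to $j$. The pair $(h,d)$ determines $j$, and $Q_j\ge(h+d)/144$. So the sum of $e^{-Q_j}$ over this class is at most $C$.

(c) *Indices with $n_j\le k$ for which all blocks of $V_j$ are light.* Put

$$z_l=\frac{a_l(a_l-1)}{2\ell_l},\qquad U_l=\sum_{l'>l}z_{l'},\qquad\rho_l=e^{-U_l}-e^{-U_{l-1}}.$$

Then $\rho_l\ge0$, $\sum_l\rho_l\le1$ and $Q_j\ge u_j/36+U_j$. Since $\mu_j|A\cap D_j|>2$, (11) and the Cauchy–Schwarz inequality give

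$$1\le\mu_j^2\Big(\sum_{l\in W_j}(a_l-1)^+\Big)^2\le8u_j\sum_{l\in W_j}z_l.$$

Hence $\sum_{l\in W_j}\rho_l\ge e^{-U_j}/(16u_j)$. By (10), the sum of $e^{-Q_j}$ over this class is at most

$$\sum_l\rho_l\sum_{j:\,l\in W_j}16u_je^{-u_j/36}\le C.$$

This proves (15).

*Step 4: the offsetting law.* Join each pair of positive integers $i<i'$ independently with probability $p_{ii'}=i/(8i'^2)$. Keep the edges that meet no other edge. Under the law $\nu_0$, the two ends of each kept edge receive opposite fair signs, and the signs are otherwise independent and fair. Its function $F_0(A)$ is the probability that $A$ contains no kept edge.

Put $\pi(A)=\sum_{i<i',\ i,i'\in A}p_{ii'}$. Each vertex has expected degree at most $3/16$. The number of kept edges in $A$ therefore has mean at least $\pi(A)/2$, and its second moment is at most $\pi(A)+\pi(A)^2$. By the Cauchy–Schwarz inequality,

$$F_0(A)\le1-\tfrac18\big(1\wedge\pi(A)\big).\tag{16}$$

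We next show that

$$\sum_jw_j(F_j(A)-1)\le C\big(1\wedge\pi(A)\big)\qquad\text{if }g(k)<2.\tag{17}$$

By (15), the left side is at most $C$.

Suppose first that $\mu_j|A\cap D_j|>u_j/4$ for some $j$. Then $A$ has at least $\sqrt{n_j}/8$ points in $[1,n_j]$. Let $t_r=|A\cap[2^r,2^{r+1})|$. Summing over $r\ge0$ with $2^r\le n_j$, we get

$$\pi(A)\ge\sum_r\frac{((t_r-1)^+)^2}{64\cdot2^r}\ge\frac{(\sqrt{n_j}/8-1-\log_2n_j)^2}{128n_j}\ge c.$$

So (17) holds in this case.

Suppose now that $\mu_j|A\cap D_j|\le u_j/4$ for all $j$. If $A$ meets $D_j$, then $k\ge n_j/(6u_j)$. As $L(k)<2$, this gives $L(n_j)\le5\sqrt{u_j}$. Also $p_{ii'}\ge1/(48u_jn_j)$ for pairs in $D_j$. By (13),

$$w_j(F_j(A)-1)\le Cu_j^2e^{5\sqrt{u_j}-u_j/2}\pi(A\cap D_j)\le Cu_j^{-2}\pi(A\cap D_j).$$

By (10), the sum over $j$ is at most $C\pi(A)$. This proves (17).

*Step 5: conclusion.* For a small absolute constant $\epsilon\le1/2$, take the law

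$$\nu=(1-\epsilon w)\nu_0+\epsilon\sum_jw_j\nu_j.$$

If $g(k)\ge2$, then (15) gives $F(A)\le1+C\epsilon g(k)\le g(k)$. If $g(k)<2$, then (16) and (17) give $F(A)\le1$. So $\nu$ has the required coefficients. By (12), its crossing probability is at least $\epsilon(1\wedge\Sigma)/4$.

Finally, $g(n)e^{-u(n)}\le\Sigma$. On $[n_{j-1},n_j]$ we have $u_j-1/4\le u(v)\le u_j$, and $u_j\ell_j/n_{j-1}\le1/3$. Hence the integral in (9) is also at most $\Sigma$. □

**Corollary 8.** *For all constants $g\ge1$ and $t\ge1$, there are nonnegative mean one WOD variables $Y_1,\ldots,Y_n$ with constant coefficient $g$ such that*

$$P\Big(\max_{k\le n}Y_1\cdots Y_k\ge t\Big)\ge c\min\Big\{1,\frac{g\sqrt{1+\log t}}t\Big\}.$$

*Proof.* Apply Theorem 7 with $u\equiv1+\log t$, large $m$, and $n=\lfloor m(1+u^{-1/2})\rfloor$. The integral in (9) is at least $cg\sqrt u\,e^{-u}$. Put $\lambda=\sqrt{2u/m}$ and $Y_i=e^{\lambda X_i}/\cosh\lambda$. At a crossing time $k$,

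$$\log(Y_1\cdots Y_k)\ge\lambda S_k-k\lambda^2/2\ge u-u(\sqrt{k/m}-1)^2\ge\log t.\qquad\square$$

**Corollary 9.** *Let $g\ge1$ be nondecreasing, with $\log(eg(n))/n^\beta$ eventually nonincreasing for some $\beta\in(0,1/3)$. Let $\phi(v)\to\infty$, with $\phi(v)$ eventually nondecreasing and $\phi(v)/\sqrt v$ eventually nonincreasing.*

(i) *If the series (2) converges, then every WUOD sequence with $g_U\le g$, $EX_i=0$, $EX_i^2\le1$ and $X_i\le b$ satisfies $S_n<\phi(n)\sqrt n$ for all large $n$, almost surely.*

(ii) *If the series diverges, then some WOD sign sequence with coefficients $g$ satisfies $S_n\ge\phi(n)\sqrt n$ infinitely often, almost surely.*

*Proof.* Fix $\gamma\in(\beta,1/3)$ and put $u(v)=(\phi(v)^2/2)\wedge v^\gamma$. The series (2) converges for the function $\sqrt{2v^\gamma}$, and $0\le u(k+1)-u(k)\le1$ for large $k$. So (2) converges if and only if

$$\int^\infty g(\lfloor v\rfloor)u(v)e^{-u(v)}\frac{dv}v<\infty.\tag{18}$$

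(i) For large $v$ we have $u(v)\ge2$, and then $(u(v)-1)/v^2$ is nonincreasing. Since $\gamma<1/3$, for large $k$ we have $q(k,u(k)-1)\le\sqrt{2ku(k)}\le\phi(k)\sqrt k$. Apply Theorem 5(iii) to $u-1$ with $n=\infty$, and let $m\to\infty$.

(ii) We build the sequence in stages, starting from one fair sign. Suppose that $X_1,\ldots,X_N$ have been defined. If $g$ is bounded, put $g'\equiv1$. Otherwise put $g'=\max(1,g/g(N))$.

In both cases $g'$ satisfies the assumption of Theorem 7. To see this in the second case, let $L=\log(eg)$ and $K=\log g(N)$, and write

$$\frac{L(k)-K}{\sqrt k}=\frac{L(k)-K}{L(k)^{3/2}}\Big(\frac{L(k)}{k^{1/3}}\Big)^{3/2}.$$

Both factors are eventually positive and nonincreasing.

The integral (18) diverges for $g'$ as well. Choose $m>N$ large, with $u(m)\ge6N$. Then choose $n$ so that the integral in (9), formed with $g'$, is at least one. Take the sequence $X'$ of Theorem 7 independently of all earlier stages, and set $X_i=X_i'$ for $N<i\le n$.

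The function $F$ is multiplicative over independent pieces. The extended vector is therefore NOD if $g$ is bounded. Otherwise it has coefficient $g(N)g'(k)=g(k)$ at each $k\in(N,n]$. Since $S_k\ge S_k'-2N$, the crossing event for $X'$ implies $S_k\ge\sqrt{2ku(k)}$ for some $k\in[m,n]$.

The crossing events of the different stages are independent, and each has probability at least $c$. So infinitely many occur almost surely. By (i), $S_k\ge\sqrt{2k^{1+\gamma}}$ occurs only finitely often. Hence $S_k\ge\phi(k)\sqrt k$ infinitely often. □

For example, let $\phi(n)^2=2\log\log n+a\log\log\log n$. Then $\phi(n)\sqrt n$ is an upper function for all NOD sign sequences exactly when $a>4$. For independent signs the condition is $a>3$. For $g(n)=n^\tau$ with $\tau>0$ and $\phi(n)^2=2\tau\log n+a\log\log n$, the condition is again $a>4$.

## 4. The Nearest Neighbor Regression Estimator Based on Widely Dependent Errors

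As in [1], consider the model $Y_{ni}=f(x_{ni})+\varepsilon_{ni}$, $1\le i\le n$. The design points are fixed, and the $n$th row of errors has the law of $(\varepsilon_1,\ldots,\varepsilon_n)$. Let $\hat f_{n,k}(x)$ be the average response at the $k$ design points nearest to $x$, with ties broken by index. The following bound holds for all $k$ together, so $k$ may be chosen from the data.

**Theorem 10.** *Let $\{\varepsilon_n\}$ be centered and WOD with $E\varepsilon_i^2\le\sigma^2$, where $\sigma>0$. Fix $x$, $b>0$ and $u\ge1$. Outside an event of probability at most $Cg(n)ue^{-u}\log(en)$, the condition $\max_i|\varepsilon_{ni}|\le b$ implies*

$$|\hat f_{n,k}(x)-E\hat f_{n,k}(x)|\le\sigma\sqrt{\frac{2u}k}+\frac{2bu}{3k}+\frac{\sigma^2}b\qquad\text{for all }k\le n.$$

*Proof.* Order the errors by the distance of their design points from $x$, and replace each error $\varepsilon$ by $\max(-b,\varepsilon\wedge b)$. This changes each mean by at most $\sigma^2/b$. After centering, the variables are WOD with constant coefficient $g(n)$, are bounded by $2b$, and have variances at most $\sigma^2$. Apply Theorem 5(ii) to them and to their negatives, with $m=1$ and $\Delta=(1+u)\log n$. □

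A union bound over $k$ would give the factor $n$ in place of $u\log(en)$.

**Corollary 11.** *Let $x_{ni}=i/n$, and let $f$ be Lipschitz near $x\in[0,1]$. Let $\{\varepsilon_n\}$ be centered and WOD, with $\log g(n)=O(\log^{3/2}n)$ and $\sup_iE|\varepsilon_i|^p<\infty$. Assume either that $p>6$, or that $p>3$ and $\varepsilon_{ni}=\varepsilon_i$. Put $u_n=\log g(n)+2\log n$. For fixed $0<c_1<c_2$,*

$$\max_{c_1\le k/(n^2u_n)^{1/3}\le c_2}|\hat f_{n,k}(x)-f(x)|=O\big((u_n/n)^{1/3}\big)\qquad\text{a.s.}$$

*Proof.* Take $b_n=(n/u_n)^{1/3}=n^{1/3-o(1)}$. If $p>6$, then $\sum_nnb_n^{-p}<\infty$. In the other case, fix $p'\in(3,p)$; almost surely $|\varepsilon_i|\le i^{1/p'}$ for all large $i$. In both cases $\max_i|\varepsilon_{ni}|\le b_n$ for all large $n$, almost surely.

Apply Theorem 10 with $u=u_n$ and $b=b_n$. The exceptional probabilities are summable. In the stated range of $k$, the three terms of the bound and the bias $O(k/n)$ are all $O((u_n/n)^{1/3})$. □

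For comparison, [1, Corollary 8] states the rate $n^{-1/4}$ under fourth moments, for $k$ of order $n^{5/8}$. Rates approaching $n^{-1/3}$ for the Priestley–Chao estimator under WOD errors were obtained by He [4].
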